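# ON THE LIMITS OF WARM STARTS FOR THE HOMOGENEOUS SELF-DUAL MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract**

Freund's stopping-rule theory for the homogeneous self-dual (HSD) model writes the iteration count as a numerator, the logarithm of the gap reduction needed to stop, divided by an average rate. It suggests lowering the numerator with starting points built from related problems. We determine the worst-case limit of this strategy for problems over the standard self-scaled cones with bounded rank, data and solutions, and with well-conditioned equations.

Suppose that a problem at distance $\delta$ has been solved, and that its solution and its near-central iterates at a set $\Theta$ of gap levels were kept. A deterministic rule may use these, together with $k$ matrix-vector products. Let $\Lambda$ be the smallest of $1/(k+1)$ and the numbers $\max\{\theta,\delta^2/\theta\}$, $0<\theta\in\Theta$. Assume that $\delta\le\Lambda/6$, that the tolerance is $r\le\delta/8$, and that the last iterate is well centered. For starting points with centrality of order $\gamma\in[\delta/\Lambda,1]$, the best numerator is then $\ln(\gamma\Lambda/r)$, up to an additive constant. In particular, in the worst case a well-centered start built from the old solution alone gains only a constant over the cold start, however small $\delta$ is.

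**AMS Subject Classification:** 90C05, 90C25, 90C31, 90C51, 90C60
**Keywords:** Conic Optimization, Self-Dual Embedding, Warm Start, Stopping Rule, Lower Bound

# 1 Preliminaries

Our setting is the primal-dual pair

$$P:\ \min\{c^Tx: Ax=b,\ x\in C\},\qquad D:\ \max\{b^Ty: A^Ty+z=c,\ z\in C\},$$

where $C$ is a product of half-lines, second-order cones and semidefinite cones. We write $\succeq$ for the order defined by $C$, $e$ for its identity element, and $x^{-1}$ for the Jordan inverse. Thus $x^Tx^{-1}=\nu:=e^Te$. Unmarked norms are Euclidean.

Three standard facts about these cones will be used (see [6]). On $\mathrm{int}\,C$ the inverse is order-reversing, it is convex with respect to $\succeq$, and

$$z\preceq 2(z^Tx)\,x^{-1}\qquad\text{for } z\in C,\ x\in\mathrm{int}\,C. \tag{1}$$

A *start* consists of a triple $p^0=(x^0,y^0,z^0)$ with $x^0,z^0\in\mathrm{int}\,C$ and a number $\kappa^0>0$. We normalize $\tau^0=\theta^0=1$. The *cold start* is $p^0=(e,0,e)$, $\kappa^0=1$. Each start defines the HSD model of Ye, Todd and Mizuno [9]:

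$$
\begin{array}{rl}
H:\quad\min & \bar\alpha\theta\\
\text{s.t.}& Ax-b\tau+\bar b\theta=0\\
& -A^Ty+c\tau+\bar c\theta-z=0\\
& b^Ty-c^Tx+\bar g\theta-\kappa=0\\
& \bar b^Ty+\bar c^Tx+\bar g\tau=\bar\alpha\\
& x,z\in C,\quad \tau,\kappa\ge0,
\end{array}
$$

where

$$\bar b=b-Ax^0,\quad \bar c=A^Ty^0+z^0-c,\quad \bar g=c^Tx^0-b^Ty^0+\kappa^0,\quad \bar\alpha=(x^0)^Tz^0+\kappa^0 .$$

The start is feasible for $H$. By skew-symmetry, any two feasible points satisfy

$$x^T\tilde z+z^T\tilde x+\tau\tilde\kappa+\kappa\tilde\tau=\bar\alpha(\theta+\tilde\theta). \tag{2}$$

A feasible point with $\theta>0$ and $x\in\mathrm{int}\,C$ is *$\gamma$-central* if

$$z\succeq\gamma\,\frac{\bar\alpha\theta}{\nu+1}\,x^{-1}\qquad\text{and}\qquad\tau\kappa\ge\gamma\,\frac{\bar\alpha\theta}{\nu+1}.$$

This is the usual wide neighborhood, and $\gamma=1$ gives the central path.

For a triple $p=(x,y,z)$ put

$$\mathrm{res}(p):=\|b-Ax\|+\|A^Ty+z-c\|,\qquad \mathrm{err}(p):=\mathrm{res}(p)+(c^Tx-b^Ty)^+ .$$

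A feasible point of $H$ with $\tau>0$ has the *trial solution* $\bar p=p/\tau$, for which

$$\mathrm{res}(\bar p)=(\theta/\tau)\,\mathrm{res}(p^0),\qquad c^T\bar x-b^T\bar y\le(\theta/\tau)\,\bar g. \tag{3}$$

It is a *stopping point* if $\theta\le1$ and $\mathrm{err}(\bar p)\le r$. This is an unweighted Euclidean version of the stopping rule in Freund [2].

A method that reduces $\theta$ by an average factor $\beta$ per iteration stops after $T=\ln(1/\theta)/|\ln\beta|$ iterations. We call $\ln(1/\theta)$ the *numerator*. Freund estimates it from the initial residual and from the size of the solutions in a norm defined by the start. In Remark 4.4 of [2] he proposes to reduce these quantities by building the start from solutions of related problems.

Several such constructions exist. Yıldırım and Wright [10] and Gondzio and Grothey [3] restart linear programs from stored iterates, and bound the perturbation that an iterate can absorb. For the HSD model, Skajaa, Andersen and Ye [8] average the old solution with the cold start, while Chen, Goulart and Jones [1] smooth the old solution into a central point. Rothberg [7] starts an interior-point method from the output of a first-order method. These works give sufficient conditions or experiments for particular starts. We are not aware of a lower bound that covers all starts obtainable from the same information.

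To state one, we need to specify that information. A problem is *$R$-bounded* if $\nu,\|b\|,\|c\|\le R$, if $R^{-2}I\preceq AA^T\preceq R^2I$, and if it has an optimal triple of norm at most $R$ with zero duality gap. An old and a new problem on the same cone are *$\delta$-close* if each of $A,b,c$ changes by at most $\delta$ in norm.

Fix a finite set $\Theta\subset[0,1]$ containing $0$ and $1$. A *record* of the old problem consists of an optimal triple $p^{\rm old}$ of norm at most $R$ and, for each positive $\theta\in\Theta$, a $\frac12$-central point of the cold-started old model with that value of $\theta$.

A *rule* is a deterministic procedure that returns a start for the new problem. It receives $C$, $\delta$, $r$, the record, the vectors $b,c$ of both problems, and the new matrix $AA^T$. It may request $k$ adaptively chosen products of the new $A$ or $A^T$ with vectors, and all other computation is free. A least-squares projection onto the constraints therefore costs two products.

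Define

$$\Lambda:=\min\Big\{\frac1{k+1},\ \min_{\theta\in\Theta\setminus\{0\}}\max\Big\{\theta,\frac{\delta^2}{\theta}\Big\}\Big\}. \tag{4}$$

Our main result concerns a fixed $R\ge8$, parameters $8r\le\delta\le\Lambda/6$, and methods whose last iterate lies in a fixed wide neighborhood. Among rules whose starts have centrality of order $\gamma\in[\delta/\Lambda,1]$, the best worst-case numerator is

$$\ln\frac{\gamma\Lambda}{r}\pm O(1); \tag{5}$$

see Theorems 3.1 and 4.1. For comparison, the cold start guarantees $\ln(1/r)+O(1)$, and the size of the perturbation would lead one to hope for $\ln(\delta/r)$.

Section 2 gives two estimates that hold for every start. Section 3 constructs the hard problems and proves the lower bound. Section 4 gives a rule that attains it, and Section 5 lists limitations and open questions.

# 2 Two Estimates for an Arbitrary Start

Let $w=(z,x,\kappa,\tau)$ collect the cone variables of a feasible point of $H$, and let $w^0$ be its value at the start. Define

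$$\mathrm{size}(w):=\min\{\alpha: w\preceq\alpha w^0\},\qquad \mathrm{depth}(w):=\max\{\alpha:w\succeq\alpha w^0\}.$$

These are the length of $w$ and its distance to the boundary of the cone in Freund's norm $\|\cdot\|_*^{w^0}$. Theorem 3.1 of [2] states that, for $0\le\varepsilon\le\bar\alpha$, the largest depth of a feasible point with $\bar\alpha\theta\le\varepsilon$ is $\varepsilon/\bar\alpha$. In particular,

$$\mathrm{depth}(w)\le\theta\qquad\text{whenever }\theta\le1. \tag{6}$$

Fix an optimal triple $p^*$ with zero gap, and put $G(p):=(z^*)^Tx+(x^*)^Tz$. Substituting the optimality conditions gives

$$G(p)=c^Tx-b^Ty+(y^*)^T(b-Ax)+(x^*)^T(A^Ty+z-c). \tag{7}$$

Hence $G(p)\le\Gamma\,\mathrm{err}(p)$, where $\Gamma:=\max\{1,\|x^*\|,\|y^*\|\}$.

**Proposition 2.1** *Let $E:=\mathrm{res}(p^0)+G(p^0)$, and let $i$ index a half-line factor of $C$. Every stopping point satisfies*

$$\mathrm{size}(w)\ \ge\ \frac{z_i}{z_i^0}\ \ge\ \frac{\bar z_i\,E}{(1+\Gamma)\,r\,z^0_i}\ \mathrm{depth}(w).$$

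**Proof:** By (6) and (3),

$$\mathrm{depth}(w)\,\mathrm{res}(p^0)\le\tau\,\mathrm{res}(\bar p)\le\tau r.$$

Since $x^*,z^*\in C$ and $w\succeq\mathrm{depth}(w)\,w^0$, we also have

$$\mathrm{depth}(w)\,G(p^0)\le G(p)=\tau G(\bar p)\le\tau\Gamma r .$$

Add the two inequalities and use $z_i=\tau\bar z_i$. ▮

**Remark 2.1 One Wrong Index.** If $x_i^0\ge z_i^0$, then $E\ge z_i^*x_i^0\ge z_i^*z_i^0$. The ratio of size to depth is then at least $\bar z_iz_i^*/((1+\Gamma)r)$, however small the initial residual is. This applies to the primal-dual average of [8] whenever $x_i$ is positive in the old solution and $z_i$ is positive in the new one, as happens at a nondegenerate change of basis.

From now on, the constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $R$. If $p$ and $\tilde p$ have norm $O(1)$, then

$$|(x-\tilde x)^T(z-\tilde z)|=O(\mathrm{res}(p)+\mathrm{res}(\tilde p)), \tag{8}$$

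because $A(x-\tilde x)$ and $z-\tilde z+A^T(y-\tilde y)$ are differences of residuals. The bound on $\tau$ in the next result follows the argument of [9].

**Proposition 2.2** *Suppose that the problem is $R$-bounded and $\|p^0\|=O(1)$. Every feasible point of $H$ with $\tau\kappa\ge\omega\bar\alpha\theta/(\nu+1)>0$ satisfies*

$$\frac1\tau=O\Big(\frac{\bar\alpha+\mathrm{res}(p^0)}{\omega\bar\alpha}\Big),\qquad \mathrm{err}(\bar p)=O\Big(\frac{(\bar\alpha+\mathrm{res}(p^0))^2}{\omega\bar\alpha}\,\theta\Big).$$

**Proof:** Take $\|p^*\|\le R$ and set $\tau^*=\bar\alpha/(G(p^0)+\kappa^0)$. By (7), the triple $\tau^*p^*$ with $(\tau,\kappa,\theta)=(\tau^*,0,0)$ is feasible for $H$. Pairing it with the given point in (2) yields $\kappa\tau^*\le\bar\alpha\theta$. Therefore $\tau\ge\omega\tau^*/(\nu+1)$.

By (8),

$$G(p^0)=(x^0)^Tz^0-(x^0-x^*)^T(z^0-z^*)=O(\bar\alpha+\mathrm{res}(p^0)),$$

which proves the first assertion. By (7), the same bound holds for $|\bar g|$. The second assertion now follows from (3). ▮

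# 3 A Lower Bound for All Rules

The construction uses a linear equation that cannot be solved with few products. The following lemma is a version, for orthogonal matrices, of the chain argument of Nemirovsky [5]. It is proved at the end of the section.

**Lemma 3.1** *Let $0<\Lambda\le1/(k+1)$. There are $n$ and $v\in\mathbb R^n$, with $\|v\|\le1$, that have the following property. Suppose that a deterministic procedure makes at most $k+1$ queries $q\mapsto(Uq,U^Tq)$ and returns $u^0\in\mathbb R^n$. Then for some orthogonal $U$, the matrix $M=(I-U)/2$ is invertible, $\|M^{-1}v\|<1$, and*

$$\|Mu^0-tv\|\ge\Lambda|t|/6\qquad\text{for all }t\in\mathbb R. \tag{9}$$

In the lower bound, the parameter $\eta$ allows the record to lie in an arbitrarily narrow neighborhood of the central path.

**Theorem 3.1** *Let $0<\eta\le1/6$ and $0<8r\le\delta\le\eta\Lambda$. For every rule there are two $\delta$-close, $8$-bounded second-order cone problems, and a record whose points at positive levels are $(1-3\eta)$-central, such that every stopping point of the model built from the rule's start satisfies:*

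*(i) $\mathrm{size}(w)\ge\dfrac{\eta\Lambda}{40\,r}\,\mathrm{depth}(w)$.*

*(ii) If the start is $\gamma$-central, then $\mathrm{depth}(w)\le\dfrac{720\,r}{\gamma\eta\Lambda}$.*

*(iii) If in addition the stopping point is $\omega$-central, then $\ln\dfrac1\theta\ge\ln\dfrac{\omega\gamma\eta\Lambda}{r}-11$.*

*The two problems differ in one entry of $b$, and each has a unique, strictly complementary solution.*

The dual feasible region will be built on a cube whose three coordinates settle at gap levels of about $\Lambda$, $\delta$ and $\delta^2/\Lambda$. The whole record lies in one plane through the cube, and leaving that plane requires solving the equation of Lemma 3.1.

**Proof:**

*Step 1: the problems.* Put $a=\eta\Lambda\le1/6$ and $\rho=\delta/a\le1$, and define

$$(b_1,b_2,b_3):=\tfrac12(a,\ \delta,\ \rho\delta),\qquad \ell(y):=\tfrac14\big(y_1-(1+\rho)y_2+\rho y_3\big).$$

Take $n$ and $v$ from Lemma 3.1. Let $M=(I-U)/2$ and $M'=(I+U)/2$, where $U$ will be supplied by that lemma in Step 3. Note that $M^TM+M'^TM'=I$.

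The cone is $C=\mathbb R^6_+\times Q^{n+1}\times Q^{n+1}$, where $Q^{n+1}$ is the second-order cone, so $\nu=8$. The old dual problem, in the variables $(y,u)\in\mathbb R^4\times\mathbb R^n$, is

$$
\begin{array}{rl}
\max & b_1y_1+b_2y_2+b_3y_3+y_4\\
\text{s.t.}& z_j=1-y_j\ge0,\quad z_j'=1+y_j\ge0\qquad(j=1,2,3)\\
& z_4=(1-y_4,\ \ell(y)v-Mu)\in Q^{n+1}\\
& z_5=(1,\ -M'u)\in Q^{n+1}.
\end{array}
$$

This defines $A$, $b$ and $c=e$. The new problem has $-b_2$ in place of $b_2$, so the two are $\delta$-close. We name the primal blocks in the same way as the dual ones. If $x_4=e$ and $x_5$ is a multiple of $e$, then

$$Ax=(x_1-x_1',\ x_2-x_2',\ x_3-x_3',\ 1;\ 0).$$

The old problem is solved by $y=(1,1,1,1)$, $u=0$, and

$$x_j=b_j,\quad x'_j=0\quad(j\le3),\qquad x_4=e,\quad x_5=0.$$

The new problem is solved by $y^*=(1,-1,1,1)$, $u^*=\ell(y^*)M^{-1}v$, and the same primal vector with $x_2$ and $x_2'$ exchanged. Here $0<\ell(y^*)\le1$, so $\|u^*\|<1$ and $z_5^*$ is interior. Both solutions are strictly complementary. Since $M$ is invertible, complementarity and the equations determine them uniquely.

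The matrix $AA^T$ is determined by the quadratic form

$$\|A^T(y,u)\|^2=2\sum_{j\le3}y_j^2+y_4^2+\|u\|^2-2\ell(y)\,u^TM^Tv+\ell(y)^2\|v\|^2. \tag{10}$$

We have $\ell(y)^2\le\frac38\sum_{j\le3}y_j^2$, and the cross term is at most $\frac12\|u\|^2+2\ell(y)^2$ in absolute value. Hence $\frac12I\preceq AA^T\preceq4I$. Both optimal triples have norm at most $5$, so both problems are $8$-bounded. For the new problem, $\Gamma\le3$.

*Step 2: the record.* In the cold-started old model,

$$\bar b=(b_1,b_2,b_3,0;0),\qquad \bar c=0,\qquad \bar g=\bar\alpha=9.$$

Consider a triple with $x,z\in C$ that is dual feasible and satisfies $Ax=b-t\bar b$. It is the trial solution of a feasible point of this model with

$$\frac1\tau=1+\frac19\sum_{j\le3}b_jy_j,\qquad\theta=\tau t,\qquad\frac\kappa\tau=b^Ty-e^Tx+9t, \tag{11}$$

provided that these formulas give $\tau>0$ and $\kappa\ge0$. All our triples will have

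$$\ell(y)=0,\quad u=0,\quad y_4=1-t,\quad x_4=z_5=e,\quad z_4=x_5=te .$$

Such a point is $\gamma$-central if $t$, $\kappa/\tau$ and the six products $x_jz_j$, $x'_jz'_j$ of the triple are all at least $\gamma t/\tau$. By (4), each level in $\Theta$ falls under one of two cases.

**Case 1: $\theta\ge\Lambda$.** Take $t=\theta$ and, for $j\le3$,

$$y_j=0,\qquad x_j=t+(1-t)b_j/2,\qquad x_j'=t-(1-t)b_j/2 .$$

Then (11) gives $\tau=1$ and $\kappa=t$. Since $b_j\le\eta t/2$, the point is $(1-\eta/4)$-central.

**Case 2: $\theta\le\delta^2/\Lambda$.** For $0\le t\le2\delta^2/\Lambda=4\eta b_3$ and $j\le3$, take

$$y_j=1-t/b_j,\qquad x_j=(1-t)b_j+t/2,\qquad x'_j=t/2 .$$

Because $b_2/b_1=b_3/b_2=\rho$, we have $\ell(y)=0$. Also $0\le y_j\le1$, so (11) gives

$$1\le1/\tau\le1+\eta/6,\qquad \kappa/\tau=t(1+b_1+b_2+b_3).$$

The products are

$$x_jz_j=t\Big(1-t+\frac t{2b_j}\Big)\ge t,\qquad x_j'z_j'=t\Big(1-\frac t{2b_j}\Big)\ge(1-2\eta)t .$$

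The point is therefore $(1-3\eta)$-central when $t>0$, and $t=0$ gives the old solution. By continuity, $\theta=\tau t$ takes every value in $[0,\delta^2/\Lambda]$.

*Step 3: the choice of $U$.* The record and the vectors $b,c$ do not depend on $U$. By (10), the single query $q=v$ determines $AA^T$. Each product with $A$ or $A^T$ needs one more query, since

$$M^T\xi+M'^T\xi'=\tfrac12\big(\xi+\xi'+U^T(\xi'-\xi)\big).$$

The rule is thus a procedure as in Lemma 3.1, whose output $u^0$ is the $u$-block of its start. Choose $U$ accordingly.

*Step 4: every such start has $E\ge az_2^0/10$.* For the new problem,

$$G(p^0)\ge\tfrac a2z_1^0+\tfrac\delta2z_2'^{\,0}+e^Tz_4^0 .$$

Hence $z_1^0\le2E/a$ and $z_2'^{\,0}\le2E/\delta$. The last $n$ entries of $z_4^0$ have norm at most $e^Tz_4^0$, so the dual residual in that block gives

$$\|Mu^0-\ell(y^0)v\|\le\mathrm{res}(p^0)+G(p^0)=E.$$

By (9), $|\ell(y^0)|\le6E/\Lambda\le E/a$.

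Each scalar entry of the dual residual is at most $E$ in absolute value. In particular, $1-y_1^0\le z_1^0+E$, and $z_3'^{\,0}>0$ gives $1-y_3^0\le2+E$. Consequently

$$
\begin{aligned}
(1+\rho)z_2^0&\le(1+\rho)(1-y_2^0)+2E\\
&=4\ell(y^0)+(1-y_1^0)+\rho(1-y_3^0)+2E\\
&\le6E/a+4E+2\rho\\
&\le 7E/a+2\rho .
\end{aligned}
$$

Multiplying by $a$ gives $(a+\delta)z_2^0\le7E+2\delta$. On the other hand, $2\le z_2^0+z_2'^{\,0}+2E$ implies $2\delta\le\delta z_2^0+3E$. Together these yield $az_2^0\le10E$.

*Step 5: conclusion.* At a stopping point, $\frac\delta2\bar z_2'\le G(\bar p)\le3r$. Since $r\le\delta/8$,

$$\bar z_2\ge2-2r-6r/\delta\ge1 .$$

Proposition 2.1 and Step 4 now give

$$\mathrm{size}(w)\ge\frac{z_2}{z_2^0}\ge\frac{a}{40r}\,\mathrm{depth}(w), \tag{12}$$

which is (i).

If the start is $\gamma$-central, then $x_2^0z_2^0\ge\gamma\bar\alpha/9$. By (2), $x_2^0z_2\le2\bar\alpha$. Thus $z_2/z_2^0\le18/\gamma$, and (ii) follows from (12).

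Finally, let the stopping point be $\omega$-central. By (1) and (2), $z^0\preceq4\bar\alpha x^{-1}$, and so $z\succeq(\omega\theta/36)z^0$. Since the inverse reverses order, centrality is symmetric in $x$ and $z$. The same argument therefore applies to $x$, and likewise to $\tau$ and $\kappa$. Hence $\mathrm{depth}(w)\ge\omega\theta/36$, and (iii) follows from (ii) because $\ln(36\cdot720)<11$. ▮

The theorem also bounds iteration counts directly, whatever search directions are used.

**Corollary 3.1** *In the setting of Theorem 3.1, let $w^0,\dots,w^T$ be feasible iterates ending at a stopping point, and let $0<\sigma<1$.*

*(a) Suppose that the start is $\gamma$-central and that $w^{j+1}\succeq\sigma w^j$ for all $j$, that is, no step goes more than the fraction $1-\sigma$ of the way to the boundary. Then*

$$T\ge\frac{\ln(\gamma\eta\Lambda/r)-7}{|\ln\sigma|}.$$

*(b) Suppose that $\sigma w^j\preceq w^{j+1}\preceq w^j/\sigma$ for all $j$. Then, with no centrality assumption,*

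$$T\ge\frac{\ln(\eta\Lambda/r)-4}{2|\ln\sigma|}.$$

**Proof:** In both cases $\mathrm{depth}(w^T)\ge\sigma^T$, and in the second $\mathrm{size}(w^T)\le\sigma^{-T}$. Apply parts (ii) and (i) of the theorem, respectively. ▮

**Remark 3.1 Linear Programs.** If the rule has no access to $A$ or $AA^T$, a linear program suffices. Take $n=1$, $M=M'=1/\sqrt2$ and $v=\pm\Lambda/2$. The cone is then isometric to $\mathbb R^{10}_+$, and the rule's input does not depend on the sign of $v$. For at least one sign, $|Mu^0-\ell(y^0)v|\ge\Lambda|\ell(y^0)|/2$, which is the only instance of (9) that was used. With a random sign, the conclusions also hold for randomized rules with probability at least $1/2$.

**Proof of Lemma 3.1:** Put $L=\lfloor1/\Lambda\rfloor+1$, so that $k+2\le L\le2/\Lambda$. Let $n=3L+1$, fix a unit vector $f_0$, and set $v=f_0/(2\sqrt L)$. We will choose orthonormal vectors $f_{-L},\dots,f_L$ and define

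$$Uf_j=f_{j+1}\quad(j<L),\qquad Uf_L=-f_{-L},$$

with $U=-I$ on their orthogonal complement.

Treat the output $u^0$ as one more query, and pad with zero vectors to obtain queries $q_1,\dots,q_L$. When $q_i$ is presented, choose an orthonormal pair $f_i,f_{-i}$ orthogonal to $q_1,\dots,q_i$ and to all earlier $f_j$. This is possible because $n\ge3i+1$. In the end, $q_i\perp f_j$ whenever $|j|\ge i$, so

$$Uq_i=-q_i+\sum_{|j|<i}(f_j^Tq_i)(f_j+f_{j+1}),\qquad U^Tq_i=-q_i+\sum_{|j|<i}(f_j^Tq_i)(f_j+f_{j-1}).$$

These answers involve only vectors already chosen, so the construction is consistent.

On the span of the $f_j$ we have $U^{2L+1}=-I$. Thus $1$ is not an eigenvalue of $U$, and $M$ is invertible. Telescoping gives

$$M\Big(\sum_{j\ge0}f_j-\sum_{j<0}f_j\Big)=f_0,$$

so $\|M^{-1}v\|=\sqrt{2L+1}/(2\sqrt L)<1$.

Let $h=\sum_{j>-L}f_j$. Then $M^Th=(f_L-f_{-L})/2$ is orthogonal to $u^0$. Therefore

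$$\|Mu^0-tv\|\ge\frac{|t|\,h^Tv}{\|h\|}=\frac{|t|}{2\sqrt2\,L}\ge\frac{\Lambda|t|}{6}.$$

This proves (9). ▮

# 4 A Rule that Attains the Bound

For $0<\mu\le1$, call a triple $p$ with $x\in\mathrm{int}\,C$ *$\mu$-good* if

$$\|p\|=O(1),\qquad\mathrm{res}(p)=O(\mu+\delta),\qquad x^Tz=O(\mu),\qquad z\succeq\Omega(\mu)\,x^{-1},$$

where the residual refers to the new problem. Good triples come from two sources. The second is Douglas–Rachford splitting applied to a barrier problem, an idea used by Lin, Ma, Ye and Zhang [4].

**Lemma 4.1** *Let the old and new problems be $R$-bounded and $\delta$-close.*

*(a) The trial solution of the recorded point at level $\theta>0$ is $\theta$-good.*

*(b) A $1/(k+1)$-good triple can be computed with at most $k$ products.*

**Proof:** (a) Proposition 2.2, applied to the cold-started old model, gives $\tau=\Omega(1)$. By (2), $e^Tx+e^Tz+\tau\le2(\nu+1)$. So $\tau$ is of order $1$, and $\bar x,\bar z$ are bounded.

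By (3), the old residual is $O(\theta)$. This bounds $A^T\bar y$, and hence $\bar y$. Changing the data then adds $O(\delta)$ to the residual. Finally, (2) and centrality give

$$\bar x^T\bar z\le(\nu+1)\theta/\tau^2,\qquad \bar z\succeq\frac{\theta}{2\tau^2}\,\bar x^{-1}.$$

(b) Let $\mu=1/(k+1)$. For $k\le2$ the triple $(e,0,e)$ will do. Otherwise put $J=\lfloor(k-1)/2\rfloor$ and $s_0=0$. For $0\le j<J$, use the spectral decomposition of $s_j$ to find $x_j\in\mathrm{int}\,C$ and $z_j=\mu x_j^{-1}$ with $x_j-z_j=s_j$. Then set

$$s_{j+1}=x_j-c-A^T(AA^T)^{-1}\big(A(x_j+z_j-c)-b\big).$$

Each step costs two products.

Let $\Pi$ be the orthogonal projection onto the null space of $A$. Write $s^*=x^*-z^*$, $\Delta x_j=x_j-x^*$ and $\Delta z_j=z_j-z^*$. The update is equivalent to each of

$$s_{j+1}-s^*=\Pi\Delta x_j-(I-\Pi)\Delta z_j,\qquad s_j-s_{j+1}=(I-\Pi)\Delta x_j-\Pi\Delta z_j. \tag{13}$$

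Put $G_j=(z^*)^Tx_j+(x^*)^Tz_j\ge0$. The first identity gives

$$\|s_{j+1}-s^*\|^2\le\|\Delta x_j\|^2+\|\Delta z_j\|^2=\|s_j-s^*\|^2+2\nu\mu-2G_j .$$

Since $J\mu\le1$, all the vectors $s_j,x_j,z_j$ have norm $O(1)$, and $\sum_jG_j=O(1)$.

Let $x,z$ be the averages of the $x_j,z_j$, and use one more product to compute $y=(AA^T)^{-1}A(c-z)$. Summing the second identity in (13) shows that the orthogonal vectors $(I-\Pi)(x-x^*)$ and $\Pi(z-z^*)$ both have norm $O(1/J)$. Hence $\mathrm{res}(p)=O(\mu)$. Also $G(p)=O(\mu)$, so $x^Tz=O(\mu)$ by (8). Convexity of the inverse gives $z\succeq\mu x^{-1}$. ▮

**Theorem 4.1** *Let $(k+1)\delta\le1$ and $\delta/\Lambda\le\gamma\le1$. There is a rule that, for every $\delta$-close pair of $R$-bounded problems and every record, returns an $\Omega(\gamma)$-central start with the following property. Every feasible point of the new model with $\tau\kappa\ge\omega\bar\alpha\theta/(\nu+1)>0$ satisfies*

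$$\mathrm{err}(\bar p)=O(\gamma\Lambda\theta/\omega).$$

*In particular, an $\omega$-central point with $\theta\le1$ is a stopping point as soon as*

$$\ln\frac1\theta\ge\ln\frac{\gamma\Lambda}{\omega r}+O(1).$$

**Proof:** By Lemma 4.1 and (4), the rule can obtain a $\mu$-good triple $p$ with $\max\{\mu,\delta^2/\mu\}=\Lambda$. By Proposition 2.2, it suffices to produce a bounded, $\Omega(\gamma)$-central start with

$$(\bar\alpha+\mathrm{res}(p^0))^2/\bar\alpha=O(\gamma\Lambda). \tag{14}$$

**Case 1: $\mu\ge\delta$.** Here $\mu=\Lambda$. Take

$$p^0=\gamma p+(1-\gamma)p^{\rm old},\qquad\kappa^0=\gamma\Lambda .$$

Since $\mathrm{res}(p^{\rm old})=O(\delta)$ and $\delta\le\gamma\Lambda$, we have $\mathrm{res}(p^0)=O(\gamma\Lambda)$. By (8), $x^Tz^{\rm old}+z^Tx^{\rm old}=O(\Lambda)$. Thus $\bar\alpha$ is of order $\gamma\Lambda$, and (14) holds. From $x^0\succeq\gamma x$ we get

$$z^0\succeq\gamma z\succeq\Omega(\gamma\Lambda)\,x^{-1}\succeq\Omega(\gamma^2\Lambda)\,(x^0)^{-1},$$

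so the start is $\Omega(\gamma)$-central.

**Case 2: $\mu<\delta$.** Here $\Lambda=\delta^2/\mu$. Take $p^0=p$ and $\kappa^0=\mu/\gamma$. Then $\bar\alpha$ is of order $\mu/\gamma$, so the start is $\Omega(\gamma)$-central. The assumption $\gamma\ge\delta/\Lambda$ gives $\mu/\gamma\le\delta$. The left side of (14) is therefore $O(\gamma\delta^2/\mu)=O(\gamma\Lambda)$. ▮

Theorem 4.1 and Theorem 3.1(iii), with $\eta=1/6$, together prove (5). The remarks below are worst-case statements in the parameter range of (5).

**Remark 4.1 The Old Solution Alone.** If $\Theta=\{0,1\}$ and $k=0$, then $\Lambda=1$. The gain over the cold-start guarantee is $\ln(1/\gamma)\pm O(1)$, so each digit removed from the numerator costs a digit of centrality. A central start, such as that of [1], gains only a constant. In this case the rule of Theorem 4.1 is essentially the average used in [8], which therefore attains the best trade-off.

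**Remark 4.2 Which Iterates to Keep.** Let $k=0$, and let $\gamma$ be of order $1$. Up to a constant, the excess of (5) over $\ln(\delta/r)$ is

$$\ln(\Lambda/\delta)=\min_{\theta\in\Theta\setminus\{0\}}|\ln(\theta/\delta)|.$$

Restarting from the stored iterate nearest to $\delta$ on a logarithmic scale is thus optimal. Interpolation, extrapolation and recentering of the record can improve on it by at most a constant.

Suppose that $m$ levels in $(0,1)$ must be fixed before $\delta\in[8r,1]$ is known. Covering this interval on a logarithmic scale shows that the largest value of $\ln(\Lambda/\delta)$ is at least $\ln(1/(8r))/(2m+1)$. Geometric spacing attains this value.

**Remark 4.3 First-Order Preprocessing.** By (4), $k$ products are worth as much as one stored iterate at level $1/(k+1)$. The two kinds of information do not reinforce each other, since only the better one appears in (5).

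# 5 Conclusions and Open Questions

Formula (5) gives the limit of the starting-point strategy proposed in [2], for the information considered here. A stored iterate at a level near $\delta$ reduces the numerator to at most $\ln(\delta/r)+O(1)$. The old solution alone has a residual of the same order, yet it can guarantee that reduction only if the centrality of the start falls to order $\delta$.

The lower bound has three limitations, each of which leaves a question.

First, it concerns the numerator, and it bounds iteration counts only under the step restrictions of Corollary 3.1. A method that starts far from the central path and multiplies some variables by very large factors is not covered. Can such a method always recover centrality in a few Newton steps?

Second, the intermediate points of the record are chosen adversarially within a narrow neighborhood. This does not affect Remark 4.1, where the record is determined by the problem. Does (5) persist for a bounded number of exactly central points?

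Third, when the rule has access to $A$, we have treated only deterministic rules and have used two second-order cones. It would be useful to know the corresponding law for randomized rules, and for linear programs whose dimension grows with $k$.
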